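\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{A Short Proof of the Polyak--Ruppert Central Limit Theorem\\ for SA-Adam}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An and Huo showed that the averaged iterate of SA-Adam, a version of Adam
with vanishing gains, is asymptotically normal with the sandwich covariance
$H^{-1}SH^{-1}$. The hard step in their proof is a mean-square bound on the
momentum buffer, for which they construct a time-varying Lyapunov matrix on
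an augmented state space. We obtain this bound by summing the update over a
single time window: a large buffer would move the iterate farther than the
hypotheses of the theorem allow. Summation by parts and the martingale
central limit theorem then give the whole result, with both bias corrections
and for all exponents $1/2<\alpha<\gamma<1$. No augmented state, spectral
calculation, Lyapunov function or bootstrap induction is involved. An
appendix, on which this proof does not rely, shows that the theorem also
holds without its fourth-moment hypothesis.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Averaging the iterates of stochastic gradient descent (SGD) removes the step
size from the limit law. For steps of order $t^{-\alpha}$,
$\alpha\in(1/2,1)$, the mean $\overline x_n=n^{-1}\sum_{t=1}^n x_t$ obeys the
central limit theorem (CLT)
\begin{equation}
\label{eq:clt}
  \sqrt n\,(\overline x_n-x^*)\xrightarrow{d}\mathcal N(0,H^{-1}SH^{-1}),
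\end{equation}
where $H$ and $S$ are the Hessian of the risk and the covariance of the
stochastic gradient at the minimizer $x^*$ \cite{PJ,Ruppert}. An and Huo
\cite[Theorem~3]{AH} proved the same limit for SA-Adam, a variant of Adam
\cite{Adam} whose momentum buffer $m_t$ is updated with a gain of order
$t^{-\gamma}$, $\gamma\in(\alpha,1)$. Their theorem also asserts the rates
\begin{equation}
\label{eq:rates}
  \E\|x_t-x^*\|^2=O(t^{-\alpha}),\qquad \E\|m_{t-1}\|^2=O(t^{-\gamma}).
\end{equation}
This paper gives a short, self-contained proof of all three statements.

\paragraph{The role of the buffer bound.}
The first rate in \eqref{eq:rates} follows by Jensen's inequality from a
fourth-moment hypothesis of the theorem, as An and Huo point out. The
difficulty is the second. The buffer is an average of past gradients, and
bounding their conditional means one by one gives only
$\E\|m_t\|^2=O(t^{-\alpha})$. The better rate reflects cancellation due to
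the oscillation of the iterate about $x^*$, which \cite{AH} captures through
a quadratic form adapted to the oscillation.

We instead view $x_t-x^*$ as a position and the buffer as a rescaled
velocity. The hypotheses bound the position. They therefore bound the mean
gradient, which drives the acceleration. A bound on the velocity follows as
in Landau's inequality \cite{Landau},
\[
  \|y'\|_\infty\le \frac2h\,\|y\|_\infty+\frac h2\,\|y''\|_\infty
  \qquad(h>0),
\]
which comes from comparing $y(t+h)-y(t)$ with $hy'(t)$. In our setting the
right window length is $h\approx t^{(\alpha+\gamma)/2}$.

\subsection{Contributions}

\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item \emph{The buffer bound from one window} (Lemma~\ref{lem:buffer}).
This is the new step. It replaces Proposition~2 of \cite{AH} and its proof in
Appendix~A there: the symmetrizer, its algebraic identities, its eigenvalue
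bounds, the estimate of its time variation, and the closing induction.

\item \emph{A direct proof of the full theorem} (Theorem~\ref{thm:main}).
With the buffer bound available, the argument stays in $\mathbb R^d$. The
joint drift matrix, its spectrum, its inverse and the projection identity of
\cite{AH} are not needed. The only limit theorem we quote is the CLT for
bounded martingale differences.

\item \emph{Weaker hypotheses} (Section~\ref{sec:variants},
Appendix~\ref{app:moment}). The same proof allows preconditioners that are
not predictable or that stabilize more slowly. A separate short argument
removes the fourth-moment hypothesis.
\end{enumerate}

\subsection{Related Work}

\emph{The original proof.} To our knowledge, \cite{AH} contains the only
earlier proof of the theorem, and the passage from \eqref{eq:rates} to
\eqref{eq:clt} below is extracted from it. The two summations by parts
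appear inside the proof of its Lemma~9, where they bound a remainder of the
augmented recursion. The noise and Taylor terms are handled in the standard
way, as in its Lemmas~10 and~11. Our check of the preconditioner condenses
its Proposition~3 and Lemma~4. All of these steps are proved again here.

\emph{Averaged gradients.} Summation by parts gives the CLT for
preconditioned SGD without momentum in \cite{AH0}. Romano, Zaffran and
Tibshirani \cite{RZT} bound the averaged gradient of momentum methods in
online learning, with scalar step sizes and without a distributional limit.

\emph{Interpolation and energy methods.} Bounding the derivatives of a
bounded solution of a differential equation by interpolation is a classical
idea, known as the Esclangon--Landau theorem; see \cite{Gunzler}.
Lemma~\ref{lem:buffer} adapts it to a noisy recursion. Stochastic momentum
methods are more commonly analyzed through an energy with a cross term, as
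by Gadat, Panloup and Saadane \cite{GPS}. We use that method only in the
appendix.

\emph{Other limit theorems with momentum.} Tang, Liu, Zhang and Chen
\cite{TLZC} treat averaged SGD with fixed momentum, and Li, Xiao and Yang
\cite{LXY} prove a CLT with vanishing damping. Neither has an adaptive
preconditioner. Dereich and Jentzen \cite{DJ} prove a CLT for averaged Adam
with fixed gains, centered at a zero of the Adam vector field. These results
do not cover SA-Adam.

\paragraph{Outline.}
Section~\ref{sec:setup} gives the model. Sections~\ref{sec:buffer}
and~\ref{sec:normality} prove the buffer bound and the CLT for general step
matrices. Section~\ref{sec:adam} applies them to SA-Adam, and
Section~\ref{sec:conclusion} closes the paper.

\section{Setup and Assumptions}
\label{sec:setup}

The risk $F(x)=\E f(x,\zeta)$ on $\mathbb R^d$ has minimizer $x^*$. Put
$H=\nabla^2F(x^*)$ and $S=\mathrm{Cov}(\nabla f(x^*,\zeta))$. The i.i.d.\
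samples $\zeta_1,\zeta_2,\dots$ generate a filtration $(\cF_t)$, the starting
point $x_1$ is deterministic, and $x_t$ is $\cF_{t-1}$-measurable. Set
\[
  \Delta_t=x_t-x^*,\qquad g_t=\nabla f(x_t,\zeta_t),\qquad
  \xi_t=g_t-\nabla F(x_t),\qquad u_t=\nabla F(x_t)-H\Delta_t .
\]
We use $\|\cdot\|$ for Euclidean and operator norms, and
$\|X\|_2=(\E\|X\|^2)^{1/2}$. The letters $c,C$ denote positive deterministic
constants that do not depend on time, and $a\lesssim b$ means $a\le Cb$.
Inequalities between random quantities hold almost surely.

\subsection{Assumptions}

The following are the hypotheses of \cite[Theorem~3]{AH}, regrouped. We omit
its bound on the conditional covariances, which bounded gradients already
imply.

\begin{assumption}[Gradients and Noise]
\label{ass:noise}
For all $t$ we have $\|g_t\|\le G$, $\E[\xi_t\mid\cF_{t-1}]=0$ and
$\E[\xi_t\xi_t^\top\mid\cF_{t-1}]=S(x_t)$, where $G$ is a constant and the
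deterministic function $S(x)$ tends to $S$ as $x\to x^*$.
\end{assumption}

\begin{assumption}[Strong Convexity]
\label{ass:convex}
The risk is strongly convex with modulus $\mu>0$. In particular, $H$ is
invertible.
\end{assumption}

\begin{assumption}[Local Expansion]
\label{ass:local}
The iterates remain in a neighborhood of $x^*$ on which $F$ is $C^2$ and
$\|\nabla F(x)-H(x-x^*)\|\le L_R\|x-x^*\|^2$. Thus
$\|u_t\|\le L_R\|\Delta_t\|^2$.
\end{assumption}

\begin{assumption}[Fourth Moment]
\label{ass:fourth}
$\E\|\Delta_t\|^4\lesssim t^{-2\alpha}$.
\end{assumption}

We use Assumption~\ref{ass:fourth} only through its consequence, by Jensen's
inequality,
\begin{equation}
\label{eq:iterate}
  \|\Delta_t\|_2\lesssim t^{-\alpha/2}.
\end{equation}
Since $\nabla F(x_t)=\E[g_t\mid\cF_{t-1}]$ has norm at most $G$, we also have
\begin{equation}
\label{eq:basic}
  \|\xi_t\|\le 2G,\qquad
  \|\nabla F(x_t)\|\le\max\{\|H\|+L_R,\,G\}\,\|\Delta_t\|.
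\end{equation}
For the second bound, consider $\|\Delta_t\|\le1$ and $\|\Delta_t\|>1$
separately.

\subsection{The SA-Adam Recursion}
\label{sec:recursion}

Fix $1/2<\alpha<\gamma<1$, $\eta_0,c_1,\epsilon>0$ and $c_2\in(0,1]$. The
schedules are
\[
  \eta_t=\eta_0t^{-\alpha},\qquad \rho_t=c_1(t+t_0)^{-\gamma},\qquad
  \rho^v_t=c_2/t,
\]
with $t_0=0$ if $c_1<1$ and $t_0=\lceil c_1^{1/\gamma}\rceil$ otherwise, so
that $\rho_t\in(0,1)$. Starting from $m_0=0$, the algorithm is
\begin{equation}
\label{eq:rec}
  m_t=(1-\rho_t)m_{t-1}+\rho_tg_t,\qquad x_{t+1}=x_t-D_tm_t .
\end{equation}
The \emph{step matrix} $D_t$ contains the step size, the preconditioner and
both bias corrections:
\begin{equation}
\label{eq:adam}
\begin{gathered}
  D_t=\frac{\eta_t}{\kappa^m_t}\,\mathrm{Diag}(\hat v_{t-1})^{-1/2},\qquad
  \hat v_t=\frac{v_t}{\kappa^v_t},\qquad
  v_t=(1-\rho^v_t)v_{t-1}+\rho^v_t(g_t\odot g_t+\epsilon\mathbf 1),\\
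  \kappa^m_t=1-\prod_{s=1}^t(1-\rho_s),\qquad
  \kappa^v_t=1-\prod_{s=1}^t(1-\rho^v_s),\qquad
  \hat v_0=v_0=\epsilon\mathbf 1 .
\end{gathered}
\end{equation}
Here $\odot$ is the coordinatewise product. In Sections~\ref{sec:buffer}
and~\ref{sec:normality}, the $D_t$ in \eqref{eq:rec} may be any symmetric
$\cF_t$-measurable matrices satisfying
\begin{gather}
  c\,t^{-\alpha}I\preceq D_t\preceq C\,t^{-\alpha}I,\tag{D1}\label{D1}\\
  \|D_{t+1}^{-1}-D_t^{-1}\|\lesssim t^{\alpha-1}.\tag{D2}\label{D2}
\end{gather}
Proposition~\ref{prop:verify} checks both conditions for \eqref{eq:adam}.

\section{The Buffer Bound}
\label{sec:buffer}

Over a window much shorter than $1/\rho_t$, the buffer retains most of its
initial value $m_t$, which keeps pushing the iterate. Comparing this push
with the total displacement bounds $m_t$.

\begin{lemma}[Buffer bound]
\label{lem:buffer}
Under Assumptions~\ref{ass:noise} and~\ref{ass:local}, \eqref{eq:iterate}
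and \eqref{D1}, we have $\|m_t\|_2\lesssim t^{-\gamma/2}$.
\end{lemma}

\begin{proof}
Let $h=\lceil t^{(\alpha+\gamma)/2}\rceil$. Since $\alpha<\gamma<1$, we have
$h\le t$ and $h=o(t^\gamma)$. As $\|m_t\|\le G$ for every $t$, we may assume
that $t$ is large enough that $h\rho_t\le1/2$.

\emph{The buffer on the window.} For $t\le s<t+h$, unrolling \eqref{eq:rec}
gives
\[
  m_s=\pi_sm_t+e_s,\qquad
  \pi_s=\prod_{j=t+1}^s(1-\rho_j)\ge1-h\rho_t\ge\frac12,\qquad
  e_s=\sum_{j=t+1}^s\frac{\pi_s}{\pi_j}\rho_j\bigl(\nabla F(x_j)+\xi_j\bigr).
\]
The weights in $e_s$ are deterministic and lie in $[0,\rho_t]$. By
\eqref{eq:iterate} and \eqref{eq:basic},
$\|\nabla F(x_j)\|_2\lesssim t^{-\alpha/2}$ for $j\ge t$. The $\xi_j$ are
bounded and orthogonal in $L^2$. Hence
\begin{equation}
\label{eq:e}
  \|e_s\|_2\lesssim t^{-\gamma}\bigl(h\,t^{-\alpha/2}+\sqrt h\,\bigr)
  \lesssim t^{-\gamma/2}.
\end{equation}

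\emph{The displacement over the window.} Summing
$D_sm_s=\Delta_s-\Delta_{s+1}$ yields
\[
  \Bigl(\sum_{s=t}^{t+h-1}\pi_sD_s\Bigr)m_t
  =\Delta_t-\Delta_{t+h}-\sum_{s=t}^{t+h-1}D_se_s .
\]
By \eqref{D1}, $\pi_s\ge1/2$ and $s\le2t$, the symmetric matrix on the left
is $\succeq c\,h\,t^{-\alpha}I$. So the left side has norm at least
$c\,h\,t^{-\alpha}\|m_t\|$. By \eqref{eq:iterate}, \eqref{D1} and
\eqref{eq:e}, the right side has $L^2$ norm
$\lesssim t^{-\alpha/2}+h\,t^{-\alpha}t^{-\gamma/2}$. Therefore
\[
  \|m_t\|_2\lesssim \frac{t^{\alpha/2}}{h}+t^{-\gamma/2}\lesssim t^{-\gamma/2}.
  \qedhere
\]
\end{proof}

\section{Asymptotic Normality}
\label{sec:normality}

We use the following case of the martingale CLT
\cite[Corollary~3.1]{HH}, extended to vectors by the Cram\'er--Wold device.
\emph{If $(\xi_t)$ is a uniformly bounded martingale difference sequence in
$\mathbb R^d$ and $n^{-1}\sum_{t\le n}\E[\xi_t\xi_t^\top\mid\cF_{t-1}]$
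converges in probability to a deterministic matrix $S$, then
$n^{-1/2}\sum_{t\le n}\xi_t\xrightarrow{d}\mathcal N(0,S)$.}

\begin{theorem}[CLT for general step matrices]
\label{thm:general}
Under Assumptions~\ref{ass:noise}--\ref{ass:local}, \eqref{eq:iterate},
\eqref{D1} and \eqref{D2}, the recursion \eqref{eq:rec} satisfies
\eqref{eq:clt}.
\end{theorem}

\begin{proof}
Summing $g_t=H\Delta_t+u_t+\xi_t$ gives
\begin{equation}
\label{eq:decomp}
  \sqrt n\,H(\overline x_n-x^*)
  =\frac1{\sqrt n}\sum_{t=1}^ng_t-\frac1{\sqrt n}\sum_{t=1}^nu_t
   -\frac1{\sqrt n}\sum_{t=1}^n\xi_t .
\end{equation}

\emph{Gradient term.} By \eqref{eq:rec},
\[
  g_{t+1}=\rho_{t+1}^{-1}(m_{t+1}-m_t)-D_t^{-1}(\Delta_{t+1}-\Delta_t).
\]
Both terms have the form $B_t(y_{t+1}-y_t)$ with
\[
  \|B_t\|\lesssim t^\theta,\qquad \|B_{t+1}-B_t\|\lesssim t^{\theta-1},\qquad
  \|y_t\|_2\lesssim t^{-\theta/2}.
\]
For the first, $\theta=\gamma$, by the formula for $\rho_t$ and
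Lemma~\ref{lem:buffer}. For the second, $\theta=\alpha$, by \eqref{D1},
\eqref{D2} and \eqref{eq:iterate}. In either case
\begin{equation}
\label{eq:abel}
  \sum_{t=1}^{n-1}B_t(y_{t+1}-y_t)
  =B_ny_n-B_1y_1-\sum_{t=1}^{n-1}(B_{t+1}-B_t)y_{t+1}
\end{equation}
has $L^2$ norm
$\lesssim n^{\theta/2}+\sum_{t<n}t^{\theta/2-1}\lesssim n^{\theta/2}$.
Adding the bounded term $g_1$, we get
$\|\sum_{t\le n}g_t\|_2\lesssim n^{\gamma/2}=o(\sqrt n)$.

\emph{Taylor term.} By Assumption~\ref{ass:local} and \eqref{eq:iterate},
$\E\|\sum_{t\le n}u_t\|\lesssim n^{1-\alpha}=o(\sqrt n)$.

\emph{Noise term.} By \eqref{eq:iterate}, $x_t\to x^*$ in probability, so
$S(x_t)\to S$ in probability. Since $\|S(x_t)\|\le4G^2$, this convergence
holds in $L^1$ and passes to Ces\`aro means. The martingale CLT gives
$n^{-1/2}\sum_{t\le n}\xi_t\xrightarrow{d}\mathcal N(0,S)$.

By Slutsky's lemma, \eqref{eq:decomp} converges in law to $\mathcal N(0,S)$.
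Multiplying by $H^{-1}$ proves \eqref{eq:clt}.
\end{proof}

\begin{remark}[The obstruction in the original paper]
Proposition~1 of \cite{AH} motivates the augmented state by observing that
the gradient term in \eqref{eq:decomp} is negligible exactly when the desired
linear representation of $\overline x_n$ holds. There is no circularity
above, because Lemma~\ref{lem:buffer} uses no information about
$\overline x_n$.
\end{remark}

\section{The Main Theorem for SA-Adam and Its Variants}
\label{sec:adam}

It remains to check the two conditions on the step matrices.

\subsection{Step-Matrix Verification}

\begin{proposition}[Step matrices of SA-Adam]
\label{prop:verify}
If $\|g_t\|\le G$ for all $t$, the matrices \eqref{eq:adam} satisfy
\eqref{D1} and \eqref{D2}.
\end{proposition}

\begin{proof}
Call a scalar sequence $(w_t)$ \emph{regular} if $c\le w_t\le C$ and
$|w_{t+1}-w_t|\lesssim1/t$. Products, quotients and square roots of regular
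sequences are regular, since these operations are Lipschitz when their
arguments range over compact subsets of $(0,\infty)$.

Each coordinate of $v_t$ is a convex combination of numbers in
$[\epsilon,\epsilon+G^2]$ and changes by at most $c_2G^2/t$ at step $t$, so
it is regular. Each bias factor has the form
$\kappa_t=1-\prod_{s\le t}(1-r_s)$ with $r_s\in(0,1]$ nonincreasing, so
$r_1\le\kappa_t\le1$. Its increments $r_t\prod_{s<t}(1-r_s)$ are nonnegative,
nonincreasing and sum to at most $1$, so the $t$-th is at most $1/t$. Thus
$\kappa^m_t$ and $\kappa^v_t$ are regular.

The $i$-th entry of the diagonal matrix $D_t^{-1}$ is therefore
$t^\alpha w_t$, where $w_t=\eta_0^{-1}\kappa^m_t\hat v_{t-1,i}^{1/2}$ is
regular. (The convention for $\hat v_0$ affects only the constants.) This
gives \eqref{D1}, and \eqref{D2} follows from
\[
  |(t+1)^\alpha w_{t+1}-t^\alpha w_t|
  \le\alpha t^{\alpha-1}w_{t+1}+t^\alpha|w_{t+1}-w_t|\lesssim t^{\alpha-1}.
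  \qedhere
\]
\end{proof}

\subsection{Main Theorem}

\begin{theorem}[An and Huo {\cite[Theorem~3]{AH}}]
\label{thm:main}
Let Assumptions~\ref{ass:noise}--\ref{ass:fourth} hold for the bias-corrected
SA-Adam recursion \eqref{eq:rec}--\eqref{eq:adam}, with any
$1/2<\alpha<\gamma<1$, $\eta_0,c_1,\epsilon>0$ and $c_2\in(0,1]$. Then
\begin{enumerate}
\item[\textnormal{(i)}] $\E\|\Delta_t\|^2=O(t^{-\alpha})$ and
$\E\|m_{t-1}\|^2=O(t^{-\gamma})$;
\item[\textnormal{(ii)}]
$\sqrt n\,(\overline x_n-x^*)\xrightarrow{d}\mathcal N(0,H^{-1}SH^{-1})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:verify} gives \eqref{D1} and \eqref{D2}. Part~(i)
follows from \eqref{eq:iterate}, Lemma~\ref{lem:buffer} and $m_0=0$.
Part~(ii) is Theorem~\ref{thm:general}.
\end{proof}

\begin{remark}[Scope]
Strong convexity and bounded gradients together force
$\|\Delta_t\|\le G/\mu$ almost surely, which is restrictive. The proof above
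uses Assumption~\ref{ass:convex} only to invert $H$. It therefore applies to
any risk with an invertible Hessian at $x^*$ for which
Assumptions~\ref{ass:noise} and~\ref{ass:local} and the rate
\eqref{eq:iterate} hold.
\end{remark}

\subsection{Variants}
\label{sec:variants}

\emph{Other preconditioners.} SA-AMSGrad \cite{AH} replaces $\hat v_t$ by its
coordinatewise running maximum. The running maximum of a regular sequence is
regular, so Proposition~\ref{prop:verify} and Theorem~\ref{thm:main} still
hold. The full-matrix variant of \cite{AH} averages
$g_tg_t^\top+\epsilon I$. The same verification applies, because the matrix
square root is smooth, hence Lipschitz, on the compact convex set
$\{A:\epsilon I\preceq A\preceq(\epsilon+G^2)I\}$. Since $D_t$ need not be
predictable, one may also use $\hat v_t$ in place of $\hat v_{t-1}$ in $D_t$,
as Adam itself does.

\emph{Slower stabilization.} In Theorem~\ref{thm:general}, condition
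\eqref{D2} can be weakened to
$\|D_{t+1}^{-1}-D_t^{-1}\|\lesssim t^{\alpha-\beta}$ with
$(1+\alpha)/2<\beta\le1$. Indeed, \eqref{D2} enters only in \eqref{eq:abel}
with $B_t=D_t^{-1}$, and the $L^2$ norm of that sum becomes
$O(n^{1+\alpha/2-\beta})=o(\sqrt n)$. Given \eqref{eq:iterate} and
\eqref{D1}, the threshold found without momentum in \cite{AH0} thus suffices
with momentum. The general CLT of \cite{AH} requires $\beta=1$.

\section{Conclusion}
\label{sec:conclusion}

The buffer rate of SA-Adam is a consequence of its iterate rate, and together
the two rates make the sum of the gradients negligible on the scale
$\sqrt n$. Each constraint on the exponents has a visible use: $\alpha>1/2$
removes the Taylor term, $\alpha<\gamma$ makes the window shorter than the
memory of the buffer, and $\gamma<1$ removes the gradient term. The
covariance does not depend on the momentum or the preconditioner because
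neither appears as a coefficient in \eqref{eq:decomp}.

\appendix

\section{Removing the Fourth-Moment Hypothesis}
\label{app:moment}

The proof of Theorem~\ref{thm:main} is complete without this appendix. Here
we strengthen the theorem by deriving \eqref{eq:iterate} from its other
hypotheses.

\paragraph{Provenance.}
We use the familiar energy of a damped oscillator with a cross term; compare
\cite{GPS}. For quadratic $F$ it agrees to leading order, up to a factor of
two, with the quadratic form of \cite[Appendix~A]{AH}. Working with $F$
itself and using convexity produces no Taylor remainder, so no fourth moment
is needed.

\begin{proposition}[Iterate bound]
\label{prop:iterate}
Assumptions~\ref{ass:noise} and~\ref{ass:convex}, \eqref{D1} and \eqref{D2}
imply \eqref{eq:iterate}. Consequently, Theorem~\ref{thm:main} holds without
Assumption~\ref{ass:fourth}.
\end{proposition}

\begin{proof}
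Define
\[
  U_t=\E[F(x_t)-F(x^*)],\quad
  K_t=\frac{\E[m_t^\top D_tm_t]}{2\rho_{t+1}},\quad
  W_t=\E[\Delta_t^\top m_t],\quad
  V_t=U_t+K_t-\tfrac12W_t .
\]
These are finite, since $m_t$ and $\Delta_t$ are bounded for each $t$ and
$0\le F(x_t)-F(x^*)\le G\|\Delta_t\|$. Strong convexity gives
$\E\|\Delta_t\|^2\le2U_t/\mu$, and \eqref{D1} gives
$\E\|m_t\|^2\lesssim t^{\alpha-\gamma}K_t$. By Cauchy--Schwarz,
$|W_t|\lesssim t^{(\alpha-\gamma)/2}(U_t+K_t)$. Hence, for large $t$,
\begin{equation}
\label{eq:coercive}
  V_t\ge\tfrac34(U_t+K_t),
\end{equation}
and it suffices to prove $V_t\lesssim t^{-\alpha}$.

\emph{One step.} Let $t$ be large and write $\rho=\rho_{t+1}$. By \eqref{D1}
and \eqref{D2},
\[
  \|D_{t+1}-D_t\|=\|D_{t+1}(D_t^{-1}-D_{t+1}^{-1})D_t\|\lesssim t^{-\alpha-1}.
\]
Together with \eqref{D1} and $\rho_{t+2}/\rho\ge1-1/t$, this gives
$(1-C/t)D_{t+1}/\rho_{t+2}\preceq D_t/\rho$. Since $D_tm_t=x_t-x_{t+1}$ is
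$\cF_t$-measurable, we may set
$J_t=\E[\nabla F(x_{t+1})^\top D_tm_t]=\E[g_{t+1}^\top D_tm_t]$. Then
\begin{align*}
  U_{t+1}&\le U_t-J_t,\\
  (1-C/t)K_{t+1}&\le(1-\rho)^2K_t+(1-\rho)J_t+C\rho t^{-\alpha},\\
  \rho U_{t+1}-W_{t+1}&\le(1-\rho)(2\rho K_t-W_t).
\end{align*}
The first line is convexity of $F$ at $x_{t+1}$. The second comes from
expanding $m_{t+1}^\top D_tm_{t+1}/(2\rho)$ with
$m_{t+1}=(1-\rho)m_t+\rho g_{t+1}$ and $\|g_{t+1}\|\le G$. For the third,
substitute the same formula into $W_{t+1}$ and use
\[
  \E[\Delta_{t+1}^\top m_t]=W_t-2\rho K_t,\qquad
  \E[\Delta_{t+1}^\top g_{t+1}]=\E[\Delta_{t+1}^\top\nabla F(x_{t+1})]\ge U_{t+1}.
\]
Adding the three lines with weights $1-\rho$, $1$ and $\frac12$ cancels $J_t$
and leaves
\[
  V_{t+1}-\frac\rho2U_{t+1}-\frac CtK_{t+1}\le(1-\rho)V_t+C\rho t^{-\alpha}.
\]
As $\gamma<1$, we have $C/t\le\rho/2$ for large $t$, so by
\eqref{eq:coercive} the left side is at least $(1-2\rho/3)V_{t+1}$. Using
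$1-\rho\le(1-\rho/3)(1-2\rho/3)$ and $V_t\ge0$, we obtain
\begin{equation}
\label{eq:contract}
  V_{t+1}\le(1-\rho/3)V_t+3C\rho t^{-\alpha}.
\end{equation}

\emph{Induction.} Choose $T$ so that \eqref{eq:contract} and
$\rho_{t+1}/6\ge\alpha/t$ hold for all $t\ge T$, and put
$M=\max\{18C,\,T^\alpha V_T\}$. If $t\ge T$ and $V_t\le Mt^{-\alpha}$, then
\[
  V_{t+1}\le Mt^{-\alpha}(1-\rho_{t+1}/6)\le Mt^{-\alpha}(1-\alpha/t)
  \le M(t+1)^{-\alpha}.
\]
This proves \eqref{eq:iterate}, the only consequence of
Assumption~\ref{ass:fourth} used for Theorem~\ref{thm:main}.
\end{proof}

\end{document}
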